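\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gn}{\mathbb{G}_n}
\newcommand{\T}{^{\top}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pz}{\mathsf{P}}
\newcommand{\adist}{\mathrel{\dot\sim}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Hosmer--Lemeshow test after shrinkage in proportional dimension:
one correction for all smooth penalties}
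\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shrinkage displaces the grouped residuals of the Hosmer--Lemeshow test.
\citet{ebrahim2026} removed the displacement for a fixed number $p$ of predictors and a
non-random penalty $\lambda=o(n)$. We treat $p/n\to\kappa>0$, with smooth convex
penalties that may be of order $n$ and chosen from the data. The coefficients need not be
sparse. The covariates are Gaussian with unknown covariance, apart from a fixed number
that may be discrete or skewed. We derive the null distribution of the grouped residuals
for every $\kappa$, and show that the first-order correction fails in this regime. We then
remove the displacement by an auxiliary fit that does not involve the penalty. The
corrected residuals have a closed-form covariance, and give a test on the usual $G$ groups
that is asymptotically $\chi^2_{G-1}$, needs no resampling, and responds to departures of
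order $n^{-1/2}$. This holds for $\kappa$ below an explicit threshold. With balanced
outcomes and no signal the threshold is about $0.45$, against $0.5$ for the existence of
the maximum likelihood estimate.
\end{abstract}

\section{Introduction}\label{sec:intro}

A risk model with one predictor for every three or four patients is usually fitted with a
penalty. It is then often checked by sorting the patients on fitted risk and comparing
observed with expected events in each group \citep{hosmer1980}. Two effects disturb that
comparison even when the model is right. The penalty pulls the fitted risks towards their
average. Each patient's outcome also pulls that patient's own fitted risk, and so helps to
decide the group in which the outcome is counted. With few predictors only the first effect
matters. With many, the two are of the same order.

\subsection{The first-order correction and its limits}

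\citet{ebrahim2026} dealt with the first effect. Propositions~1 and~2 of that paper show
that the grouped residuals of a ridge fit have a non-zero mean, and that subtracting an
estimate of it restores the maximum likelihood covariance. They take $p$ fixed and
$\lambda=o(n)$ non-random. The accompanying glaucoma analysis has $p/n=0.32$ and a
cross-validated penalty, and relies on a bootstrap supported by simulation. The
proportional regime and the data-chosen penalty are both listed there as open.

We give counterparts of the two propositions in that setting. Our main result,
Proposition~\ref{prop:main}, keeps the analyst's groups and changes the expected counts.
It requires no estimate of the signal strength or of the covariance of the predictors.

\subsection{Earlier work in high dimension}

Covariance corrections for grouped tests are available in fixed dimension
\citep{moore1975,surjanovic2020}. Residual-based tests have been developed for $p$ up to
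about $n^{1/3}$ \citep{tan2022} and for sparse coefficients \citep{jankova2020}. When
$p/n\to\kappa$, the limiting distribution of a fitted value is well understood
\citep{elkaroui2013,sur2019,salehi2019,bellec2025}. That determines a group total to within
$o(n)$, whereas a test needs it to within $o(n^{1/2})$. We understand that later releases
of the R package accompanying \citet{ebrahim2026} offer a closed-form reference built on
Bellec's adjustments; we have not seen a limit theorem for it.

The closest result at the required precision is that of \citet{park2026}. For the
unpenalized fit, and designs that include ours, they prove a central limit theorem for
adjusted Brier and logarithmic losses. Its covariance has the rank-one term that appears in
our Proposition~\ref{prop:law}. Their results for ridge require $p=o(n^{2/3})$ or features
of bounded norm. Proposition~\ref{prop:law} covers penalized fits at every $\kappa$,
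discontinuous group weights and a random penalty. Its centring is unknown, however, and
removing that centring is the main problem. We know of no earlier grouped test of a
penalized fit, computed on the fitting sample, with proved asymptotically exact level in
this regime.

Section~\ref{sec:invalid} gives the null distribution and the failure of the first-order
correction. Section~\ref{sec:valid} constructs the test, and Section~\ref{sec:power} finds
its local power. The longer proofs are in the Appendix.

\section{Invalidity of the first-order correction}\label{sec:invalid}

\subsection{Notation}

Let $X$ be the $n\times p$ design matrix, intercept included, with rows $x_i\T$. Let
$\sigma(t)=(1+e^{-t})^{-1}$ and let $\ell$ be the logistic log-likelihood. The fit is
\[
 \hat\beta=\argmax_\beta\{\ell(\beta)-\hat\lambda J(\beta)\},\qquad
 \hat\pi_i=\sigma(x_i\T\hat\beta).
\]
Put $W=\diag\{\hat\pi_i(1-\hat\pi_i)\}$, $F=X\T WX$,
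$K=\hat\lambda\nabla^2J(\hat\beta)$ and $M=F+K$. Fix $G\ge2$. The sample quantiles of
$x_i\T\hat\beta$ cut the line into equal-frequency intervals $\cI_1,\dots,\cI_G$, and $C$
is the $G\times n$ membership matrix. As in \citet{ebrahim2026},
\[
 V=CWC\T,\qquad r=V^{-1/2}C(y-\hat\pi),\qquad U=V^{-1/2}CWX .
\]
We use the following conditions.

\begin{itemize}
\item[(C1)] The pairs $(x_i,y_i)$ are independent copies of $(x,y)$, and
$p/n\to\kappa\in(0,\infty)$. A block $x^0$ of $x$, containing the constant, has a fixed
sub-Gaussian law with non-singular second moment. Given $x^0$, the other coordinates are
Gaussian, with mean linear in $x^0$ and a non-singular covariance free of $x^0$. The null
hypothesis holds: $\Pr(y=1\mid x)=\sigma(\eta)$ with $\eta=x\T\beta_0$. When $\eta$ is
written as a linear combination of $x^0$ and an independent standard normal variable, the
coefficients converge.

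\item[(C2)] $J$ is convex and three times continuously differentiable, with $J\ge J(0)=0$.
In coordinates in which $S=\E(xx\T)$ is the identity, there is a constant $L_0$ with
$\|\nabla^2J\|\le L_0$ and
$\|\nabla^2J(\beta)-\nabla^2J(\beta')\|_F\le L_0n^{1/2}\|\beta-\beta'\|$.

\item[(C3)] $\hat\lambda/n$ lies in a fixed interval $[\lambda_-,\lambda_+]\subset[0,\infty)$,
and $\hat\lambda-\lambda_n=o_p(n)$ for some non-random $\lambda_n$.

\item[(C4)] $\lambda_->0$, and $t\T\nabla^2J\,t\ge\var(x\T t)/L_0$ everywhere, for all $t$.
\end{itemize}

If the eigenvalues of $S$ are bounded away from zero, (C2) covers ridge. It also covers
$n^{-1}\sum_jj_0(n^{1/2}\beta_j)$ for convex $j_0\ge j_0(0)=0$ with bounded continuous second
and third derivatives, such as a smoothed elastic net. Ridge satisfies (C4) if
$\lambda_->0$ and the eigenvalues are also bounded above. Condition (C4) is not used for the
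main result. Condition (C3) imposes no rate and allows $\hat\lambda$ to depend on the data in
any way. It holds for the minimizer of a cross-validation curve that converges uniformly to a
continuous limit with a unique minimum.

With $Z_0$ an independent standard normal variable and $(\eta,y)$ given its limiting law,
define
\begin{equation}\label{eq:Psi}
 \Psi(s)=s\,\E\,\sigma'\{\eta+s^{1/2}Z_0+s(y-\tfrac12)\},\qquad \kappa_*=\Psi(4).
\end{equation}
Section~\ref{sec:range} shows that $\Psi$ increases strictly on $[0,4]$. We write
$T_n\adist\cN(0,\Omega_n)$ if every subsequence has a further subsequence along which
$\Omega_n$ converges in probability to a constant matrix $\Omega_0$ and $T_n$ converges in
law to $\cN(0,\Omega_0)$.

\subsection{The null distribution in proportional dimension}

Take a new patient $(x,y)$, and write $\E_*$ and $\cov_*$ for moments over that patient
with the sample held fixed. Let $u$ solve
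\begin{equation}\label{eq:new}
 u=x\T\hat\beta+c\,\{y-\sigma(u)\},\qquad c=\tr(M^{-1}S).
\end{equation}
The last term is the pull that the patient's outcome would exert if included in the fit.
Let $\varphi$ have entries $1\{u\in\cI_g\}\{y-\sigma(u)\}$. Put
$\dot\mu=\partial\E_*\varphi/\partial c$ and $\tau=n\tr\{(M^{-1}S)^2\}$.

\begin{proposition}\label{prop:law}
Assume (C1)--(C3), and either (C4) or $\kappa<\kappa_*$. Then $r-\mu\adist\cN(0,\Omega)$,
where
\[
 \mu=nV^{-1/2}\E_*\varphi,\qquad
 \Omega=nV^{-1/2}\{\cov_*(\varphi)+\tau\dot\mu\dot\mu\T\}V^{-1/2}.
\]
\end{proposition}

Under (C4) this includes separated data and $p>n$. All dependence between patients enters
through the rank-one term, which acts as a random perturbation of $c$ would. That
observation already gives a test at every $\kappa$, though a conservative one.

\begin{corollary}\label{cor:all}
In Proposition~\ref{prop:law} let $x^0$ be the constant alone. Let $n_g$ and $\bar y_g$ be
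the size and event rate of group $g$. For a bivariate normal law of $(x\T\hat\beta,\eta)$
with non-degenerate first coordinate, and a number $c\ge0$, compute
$P_g=\Pr(y=1\mid u\in\cI_g)$ from \eqref{eq:new}. Let $T$ be the infimum of
$\sum_gn_g(\bar y_g-P_g)^2/\{\bar y_g(1-\bar y_g)\}$ over these six parameters. Then
$\limsup\Pr(T>t)\le\Pr(\chi^2_G>t)$ for every $t$.
\end{corollary}

\subsection{Magnitude of the size distortion}

The first-order correction subtracts $UM^{-1}K(\hat\beta+F^{-1}K\hat\beta)$, which equals
$UF^{-1}K\hat\beta$. It vanishes with the penalty, but $\mu$ does not.

\begin{proposition}\label{prop:fail}
Assume (C1) and (C2) with the ridge penalty, $\kappa<\kappa_*$ and $\hat\lambda=o_p(n)$.
For every sufficiently large fixed $G$, $n^{-1}\|r-UF^{-1}K\hat\beta\|^2$ converges in
probability to a positive constant. Referred to the covariance $I_G-UF^{-1}U\T$, this
statistic therefore rejects a correct model with probability tending to one.
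\end{proposition}

The proposition concerns the analytic reference and makes no claim about the prepivoted
procedure. It shows that the centring itself has to change.

\section{The dimension-corrected Hosmer--Lemeshow test}\label{sec:valid}

\subsection{Removal of the displacement}

For $0\le s<4$ define $m_s(v)\in(0,1)$ by
\begin{equation}\label{eq:link}
 \logit m-s(m-\tfrac12)=v .
\end{equation}
The left side has derivative at least $4-s$ in $m$, so $m_s$ is smooth and increasing, and
$m_0=\sigma$. Fix $\bar s<4$, as close to $4$ as desired. The procedure has three steps.

(a) For $s\in[0,\bar s]$ solve $X\T\{y-m_s(X\beta)\}=0$, which is a convex problem. Write
$m_i$ for the fitted values and $w_i=m_i(1-m_i)$.

(b) Choose $\hat s$ to solve $s\sum_iw_i=p$. Among several roots, take one that minimizes
$|\sum_i\{(y_i-m_i)^2-w_i\}|$. Let $\tilde\beta$, $m$ and $w$ now refer to $\hat s$.

(c) Put $e=m-\frac12$, $D=\diag\{w_i/(1-\hat sw_i)\}$ and $\Pi=D-DX(X\T DX)^{-1}X\T D$, and
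set
\begin{equation}\label{eq:hat}
 \hat\mu=V^{-1/2}C(m-\hat\pi),\qquad
 \hat\Omega=V^{-1/2}C\Bigl\{\Pi+\frac{\Pi ee\T\Pi}{p/(2\hat s^2)-e\T\Pi e}\Bigr\}C\T V^{-1/2}.
\end{equation}

\begin{proposition}[Main result]\label{prop:main}
Assume (C1)--(C3) and $\kappa<\Psi(\bar s)$. With probability tending to one the procedure
is well defined and $\hat\Omega$ has rank $G-1$. Moreover
\[
 r-\hat\mu\adist\cN(0,\hat\Omega),\qquad
 (r-\hat\mu)\T\hat\Omega^{+}(r-\hat\mu)\longrightarrow\chi^2_{G-1}\quad\text{in law},
\]
where $\hat\Omega^+$ is the Moore--Penrose inverse. The auxiliary estimate satisfies
\begin{equation}\label{eq:unb}
 (\tilde\beta-\beta_0)\T S\beta_0=O_p(n^{-1/2}),\qquad
 (\tilde\beta-\beta_0)\T S(\tilde\beta-\beta_0)=\hat s+O_p(n^{-1/2}).
\end{equation}
\end{proposition}

Since $r-\hat\mu=V^{-1/2}C(y-m)$, the same expected values $m_i$ serve for every penalty.
The statistic $\|r-\hat\mu\|^2$ can also be used, with the weighted chi-squared reference
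given by $\hat\Omega$. At $s=0$, \eqref{eq:hat} reduces to the maximum likelihood covariance
of the grouped residuals. By \eqref{eq:unb}, $\tilde\beta$ is free of the inflation that
\citet{sur2019} found in the maximum likelihood estimate.

\subsection{Why the displacement cancels}\label{sec:why}

Under (C1), an invertible linear map takes $x$ to $(\xi,z)$. Here $\xi$ consists of the
standardized $x^0$ and the Gaussian coordinate that appears in $\eta$. Its first entry is
$1$, $\E(\xi\xi\T)=I$, and $\eta=\xi\T\alpha_0$ with $\alpha_0$ convergent. The vector $z$ is
standard Gaussian and independent of $(\xi,y)$.

The Appendix shows that the two fitted indices of a patient behave like the solutions
$u_1,u_2$ of
\begin{equation}\label{eq:model}
 u_a=\xi\T\alpha_a+\eps_a+c_a\psi_a,\qquad
 \psi_1=y-\sigma(u_1),\qquad \psi_2=y-m_s(u_2),
\end{equation}
where $\eps\sim\cN_2(0,\Gamma)$ is independent of $(\xi,y)$. Write
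$\vartheta=(\alpha_1,\alpha_2,c_1,c_2,\Gamma)$, and abbreviate $u=u_1$, $v=u_2$,
$\psi=\psi_2$, $m=m_s(v)$, $w=m(1-m)$, $e=m-\frac12$ and $\Delta=\logit m$. Call the model
\emph{matched} if
\[
 \alpha_2=\alpha_0,\qquad \Gamma_{22}=c_2=s>0,\qquad \Gamma_{12}=c_1 .
\]

\begin{proposition}\label{prop:match}
Suppose $\alpha_2=\alpha_0$ and $\Gamma_{22}=c_2=s>0$. Then $\E(y\mid\xi,v)=m$, and the model
is matched if and only if $\E(\psi u)=0$. In that case $\E(y\mid\xi,u,v)=m$.
\end{proposition}

\begin{proof}
By \eqref{eq:link} and \eqref{eq:model}, $\Delta=\eta+\eps_2+s(y-\frac12)$. The variable
$\eps_\perp=\eps_1-\Gamma_{12}\eps_2/s$ is independent of $(\xi,y,\eps_2)$. Bayes' formula
gives the odds of $y=1$, given $(\xi,\Delta,\eps_\perp)$, as
$\exp(\eta)\exp(\Delta-\eta)=\exp(\Delta)$. Also
\begin{equation}\label{eq:u}
 u+c_1\sigma(u)=\xi\T\alpha_1+\eps_\perp+(\Gamma_{12}/s)(\Delta-\eta+s/2)+(c_1-\Gamma_{12})y .
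\end{equation}
Let $u^{(1)}$ and $u^{(0)}$ solve \eqref{eq:u} with $y=1$ and $y=0$. Then
$\E(\psi u)=\E\{w(u^{(1)}-u^{(0)})\}$, which has the sign of $c_1-\Gamma_{12}$. When this is
zero, $u$ is a function of $(\xi,\Delta,\eps_\perp)$.
\end{proof}

The sample version of $\E(\psi u)=0$ holds automatically, because $y-m$ is orthogonal to the
columns of $X$ and hence to $X\hat\beta$. Orthogonality to the fitted index thus forces
orthogonality to every function of it, including the group indicators.

\begin{remark}
The Bayes calculation is the conditional score of \citet{stefanski1987} for logistic
regression with measurement error. Here the error comes from estimation. Steps (a) and (b)
have the form of the mean-field equations of \citet{tap1977}, as used for binary signals by
\citet{kabashima2003}. They were suggested by the aim of conditioning on $X\T y$, as
\citet{mccullagh1986} does in fixed dimension. To first order in $s$, step (a) is the
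modified score of \citet{firth1993} with leverages $sw_i$.
\end{remark}

\subsection{The range of dimensions covered}\label{sec:range}

For $\Delta=\eta+s^{1/2}Z_0+s(y-\frac12)$ we have $\E(y\mid\Delta)=\sigma(\Delta)$, and so
\[
 \frac{d}{ds}\E\sigma'(\Delta)=\E\{e\,\sigma''(\Delta)+\tfrac12\sigma'''(\Delta)\}=-\E w^2 .
\]
This is a case of an identity of \citet{guo2011}. Hence $\Psi'(s)=\E\{w(1-sw)\}>0$ on $[0,4]$.
Since $w\le\frac14$, it also gives $\kappa_*\ge4\exp(-1)\,\E\sigma'(\eta)$. For $\eta=0$,
$\kappa_*=\E\,\mathrm{sech}^2(1+Z_0)\approx0.45$.

Some restriction is unavoidable for a correction of this kind. On completely separated data,
$X\T(y-m)=0$ with $m\in[0,1]^n$ forces $m=y$. For $\eta=0$ separation sets in at
$\kappa=\frac12$ \citep{candes2020}.

\section{Detectable departures}\label{sec:power}

Work along a subsequence on which the sample has a limiting matched model, with limiting
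groups $\cI_g$ and $V_{gg}/n\to v_g$. The Appendix shows that every subsequence contains one.
It also shows that there is a unique $k_g$, equal to $1\{u\in\cI_g\}$ minus a linear
combination of $(\xi,u,v)$, with
\[
 \E(wk_g\xi)=0,\qquad \E(wk_g\Delta)=0,\qquad \E(w\,\partial k_g/\partial\eps_1)=0 .
\]
Derivatives of indicators are understood by Gaussian integration by parts.

\begin{proposition}\label{prop:power}
In Proposition~\ref{prop:main}, replace $\eta$ in the law of $y$ by
$\eta+n^{-1/2}\gamma(\xi)$, with $\gamma$ bounded. Then $\hat\Omega$ keeps its limit, and the
normal limit of $r-\hat\mu$ is shifted by the vector with entries
$v_g^{-1/2}\E\{wk_g\gamma(\xi)\}$. If $x^0$ is the constant alone and
$\cov_*(x\T\hat\beta,\eta)$ has a non-zero limit, these shifts fill a space of dimension at
least $G-3$ as $\gamma$ varies.
\end{proposition}

The test therefore retains power at the parametric rate, although $\beta_0$ is not estimated
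consistently. Like any test on finitely many groups, it sees only finitely many directions.

\section{Discussion}

In proportional dimension the displacement of the grouped residuals combines shrinkage with
the influence of each outcome on its own group. A single auxiliary fit removes both. Three
limitations remain.

(a) The test with asymptotically exact level needs $\kappa<\kappa_*$. Beyond that we have
only Proposition~\ref{prop:law} and the conservative Corollary~\ref{cor:all}. In particular
Proposition~\ref{prop:main} does not apply where the maximum likelihood estimate fails to
exist, as is reported for the glaucoma data.

(b) The proofs use Gaussianity of all but finitely many covariates, and smoothness of the
penalty. They do not cover the lasso, or a tuning rule that violates (C3).

(c) The results are asymptotic. We have not studied their accuracy by simulation.

\appendix
\section{Proofs}

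We use the coordinates $(\xi,z)$ of Section~\ref{sec:why}. The matrix $Z$ has rows $z_i\T$,
$\mathcal E=(\xi_i,y_i)_{i\le n}$, and $\Pz$ projects onto the $z$-coordinates. Vectors in
those coordinates are padded with zeros when necessary. Norms are Euclidean or operator
norms unless marked $F$, and $\lesssim$ hides a constant. A matrix-valued vector field is
treated as a vector.

In \emph{case I}, $\kappa<\Psi(\bar s)$, and we consider two fits: the penalized fit $a=1$
at a given $\lambda$, and the fit $a=2$ of step (a) at a given $s$. In \emph{case II}, (C4)
holds and everything with index $2$ is deleted. Bounds are uniform over
$\lambda/n\in[\lambda_-,\lambda_+]$ and $s\in[0,\bar s]$.

Write $\beta_a=(\hat\alpha_a,\theta_a)$ and $u_a=X\beta_a$. Let $\psi_a$ be the residuals,
$d_a=-\partial\psi_a/\partial u_a>0$, $d_a'=\partial d_a/\partial u_a$ and $D_a=\diag(d_a)$.
Let $M_a$ and $\cT_a$ be the second and third derivatives of the convex objective that
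$\beta_a$ minimizes. Put $A_a=M_a^{-1}$, $H_a=XA_aX\T$ and
\[
 \hat c_a=\tr(\Pz A_a),\quad \hat\Gamma_{ab}=\theta_a\T\theta_b,\quad
 \hat\tau_{ab}=n\tr(A_aA_b),\quad \Lambda_{ai}=1+\hat c_ad_{ai}.
\]
These define $\hat\vartheta$. In model \eqref{eq:model}, $\Lambda_a=1+c_ad_a$ and
$\partial_a=\partial/\partial\eps_a=\Lambda_a^{-1}\partial/\partial u_a$. Let $\cP$ be the
class of functions of $(\xi,y,u,v,s)$ that are smooth in $(u,v,s)$ and have, with all these
derivatives, polynomial growth. A subscript $i$ denotes evaluation at patient $i$.

\subsection{Gaussian divergences}

For a locally Lipschitz vector field $\Phi$ of a standard Gaussian vector $Z$, with Jacobian
$\nabla\Phi$, put
\[
 \delta(\Phi)=\langle Z,\Phi\rangle-\tr\nabla\Phi,\qquad
 Q(\Phi)=\|\Phi\|^2+\tr\{(\nabla\Phi)^2\},\qquad
 \|\Phi\|_*^2=\|\Phi\|^2+\|\nabla\Phi\|_F^2 .
\]
Two integrations by parts give $\E\delta^2=\E Q$ for smooth fields of polynomial growth; see
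\citet{bellec2021}. We need an exponential version, which comes from the change of variables
of \citet{ramer1974}.

\begin{lemma}\label{lem:gauss}
(a) If $\Phi$ is $L$-Lipschitz on a set $\mathcal A$, and $\|\Phi\|_*\le B$ there, then
$\Pr\{\mathcal A,\ |\delta(\Phi)|>x(B+2L)\}\le2\exp(1-x)$.

(b) Suppose $\Phi_n$ is $o(n^{1/2})$-Lipschitz and $\|\Phi_n\|_*\lesssim n^{1/2}$ on the whole
space, and $Q(\Phi_n)/n\to\varsigma^2$ in probability. Then
$n^{-1/2}\delta(\Phi_n)\to\cN(0,\varsigma^2)$ in law.
\end{lemma}

\begin{proof}
In (a), extend $\Phi$ from $\mathcal A$ by Kirszbraun's theorem. This preserves the Lipschitz
constant, and the Jacobian almost everywhere on $\mathcal A$. For $|t|L\le\frac12$ the map
$Z\mapsto Z-t\Phi(Z)$ is a bi-Lipschitz bijection. Changing variables and expanding
$\log\det(I-t\nabla\Phi)$ gives
\[
 \E\exp\{t\delta(\Phi)-t^2Q(\Phi)/2-\rho_t\}=1,\qquad |\rho_t|\le|t|^3L\|\nabla\Phi\|_F^2 .
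\]
For (a), take $t=\pm(B+2L)^{-1}$ and apply Markov's inequality. For (b), replace $t$ by
$tn^{-1/2}$. The remainder tends to zero uniformly, and $\E\exp(tn^{-1/2}\delta)$ is bounded
for every $t$. By uniform integrability it converges to $\exp(t^2\varsigma^2/2)$.
\end{proof}

\subsection{Stability of the fits}

Differentiating the score equation in $Z$, and dropping the index $a$, gives
\begin{equation}\label{eq:diff}
\begin{gathered}
 d\beta=A(dX\T\psi-X\T D\,dX\beta),\qquad du=dX\beta+X\,d\beta,\\
 dM=dX\T DX+X\T D\,dX+X\T\diag(d'\circ dX\beta)X+\cT[d\beta],
\end{gathered}
\end{equation}
where $\circ$ is the entrywise product. Let $\cG=\cG(L)$ be the event on which:

\begin{itemize}
\item[(i)] $\|X\|\le Ln^{1/2}$;
\item[(ii)] $\sum_i\{(1-2y_i)x_i\T t\}_+\ge n\|t\|/L$, for all $t$ in case I and for all $t$
along the intercept in case II;
\item[(iii)] $\|\theta_a\|\ge1/L$ and $\max_i(\|\xi_i\|+|u_{ai}|)\le L\log^2n$, for all
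$a,\lambda,s$.
\end{itemize}

\begin{lemma}\label{lem:stable}
For large $L$, $\Pr(\cG)\to1$. Under (i) and (ii) the fits exist and
\begin{equation}\label{eq:bounds}
 \|\beta_a\|\lesssim1,\qquad \|A_a\|\lesssim n^{-1},\qquad \|M_a\|\lesssim n,\qquad
 \|\cT_a[t]\|_F\lesssim n^{3/2}\|t\| .
\end{equation}
For two such data sets and parameter values,
\begin{multline}\label{eq:lip}
 n^{1/2}\|\beta_a-\beta_a'\|+\|u_a-u_a'\|+n\|A_a-A_a'\|_F
 +n^{1/2}\|\nabla\beta_a-\nabla\beta_a'\|_F+\|\nabla u_a-\nabla u_a'\|_F\\
 \lesssim\|X-X'\|_F+\|y-y'\|+n^{-1/2}|\lambda-\lambda'|+n^{1/2}|s-s'| .
\end{multline}
At non-random $(\lambda,s)$, $\hat\vartheta$ and $\hat\tau$ differ by $o_p(1)$ from bounded
non-random sequences.
\end{lemma}

\begin{proof}
Condition (i) is the standard bound for a Gaussian matrix, with the law of large numbers for
the $\xi$-columns. In case II, (ii) says that both outcomes have positive frequency.

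For case I we use Gordon's inequality in the form of \citet{thrampoulidis2015}. For compact
index sets, continuous $f$ and independent standard Gaussian vectors $g,h$,
\[
 \Pr\{\min_\theta\max_\psi(\psi\T Z\theta+f)<x\}\le
 2\Pr\{\min_\theta\max_\psi(\|\theta\|g\T\psi+\|\psi\|h\T\theta+f)\le x\}.
\]
The sum in (ii) is the maximum of $-\psi\T Xt$ over $y-\psi\in[0,1]^n$. Condition on
$\mathcal E$, write $t=(\alpha,\theta)$, and fix $\alpha$ and $\|\theta\|$. Apply the
inequality to $-Z$, and on its right side choose
$\psi_i=y_i-\sigma\{\eta_i-\bar s^{1/2}g_i+\bar s(y_i-\frac12)\}$. By
Proposition~\ref{prop:match} and integration by parts, $\E\psi_i\xi_i=0$, $\E\psi_i^2=\E w$
and $\E g_i\psi_i=\bar s^{1/2}\E w$. The resulting lower bound is
\[
 n\|\theta\|(\E w)^{1/2}\{\Psi(\bar s)^{1/2}-\kappa^{1/2}\}-o_p(n).
\]
For unit $t$ with $\|\theta\|$ small, use instead (i) and
$\E\{(1-2y)\xi\T\alpha\}_+\gtrsim\|\alpha\|$. A finite net of pairs $(\alpha,\|\theta\|)$
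now gives (ii).

Each loss term is at least $\{(1-2y_i)x_i\T\beta\}_+$ minus a constant. So (ii), together
with (C4) in case II, confines the minimizers to a bounded set. For bounded $\beta$, (i) shows
that all but an arbitrarily small fraction of the $|x_i\T\beta|$ are below a constant. By (i)
and the Cauchy--Schwarz inequality, discarding that fraction costs at most half of the bound
in (ii). The Hessian is therefore $\gtrsim nI$ on bounded sets, with (C4) supplying the slope
directions in case II. The other bounds in \eqref{eq:bounds} follow from (i) and (C2).

Strong convexity gives the first two terms of \eqref{eq:lip}. It follows that
$\|M_a-M_a'\|_F/n$ obeys the same bound, which gives the third. The last two follow from
\eqref{eq:diff}. In particular $\|\nabla\beta_a\|\lesssim n^{-1/2}$ and
$\|\nabla u_a\|\lesssim1$.

Given $\mathcal E$, the $z$-part of the gradient of the objective at a fixed point
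$(\alpha,0)$ is Gaussian, with covariance $\gtrsim nI$. Its norm is thus $\gtrsim n$ with
probability tending to one, uniformly over bounded $\alpha$ and over $(\lambda,s)$ by a finite
net. The gradient is $O(n)$-Lipschitz, so $\|\theta_a\|\gtrsim1$. Next apply
Lemma~\ref{lem:gauss}(a) to the field $\theta_a$ as a function of $z_i$ alone. Its divergence
is $O(1)$ by \eqref{eq:diff}, so $z_i\T\theta_a$ has exponential tails under (i) and (ii). A
union bound over $i$ and a polynomial grid of $(\lambda,s)$, with \eqref{eq:lip}, completes
(iii).

Finally, each entry of $(\hat\vartheta,\hat\tau)$ is $O(n^{-1/2})$-Lipschitz in the data on
$\cG$. Gaussian concentration, applied to a Lipschitz extension, puts it within $o_p(1)$ of
its conditional median given $\mathcal E$. The empirical law of $\mathcal E$ converges in
quadratic Wasserstein distance. So two independent copies of $\mathcal E$ are within
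$o_p(n^{1/2})$ after a permutation of rows. Giving them the same $Z$ shows that their
conditional medians differ by $o_p(1)$, which proves the last claim.
\end{proof}

Write $T\prec x$, or $T=O_\prec(x)$, if $|T|$ is at most $x$ times a power of $\log n$ on
$\cG$, outside an event whose probability is smaller than every power of $1/n$. Such bounds
survive union bounds over polynomial grids. By \eqref{eq:lip} they are then uniform in
$(\lambda,s)$ for the smooth quantities below.

\subsection{Leverages}

\begin{lemma}\label{lem:lev}
Put $R_{ai}=\Lambda_{ai}H_{a,ii}-\hat c_a$ and $\tilde H_{a,ij}=\Lambda_{ai}H_{a,ij}\Lambda_{aj}$.
For $k\in\cP$, each of
\begin{equation}\label{eq:lev}
 R_{ai},\qquad n\Lambda_{ai}\Lambda_{bi}\,x_i\T A_aA_bx_i-\hat\tau_{ab},\qquad
 \sum_{j\ne i}k_j\tilde H_{a,ij}\tilde H_{b,ij}-\frac{\hat\tau_{ab}}n\sum_jk_j
\end{equation}
is $O_\prec(n^{-1/2})$. If instead $k$ is bounded by $B$ and $B$-Lipschitz in $(u,v)$ on the
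range allowed by (iii), then $\sum_ik_iR_{ai}\prec B$.
\end{lemma}

\begin{proof}
For a fixed vector $t$, \eqref{eq:diff} gives the Jacobian of $At$ in $z_i$ as
\begin{equation}\label{eq:row}
 -d_i(x_i\T At)A\Pz-d_iAx_i(At)\T\Pz-d_i'(x_i\T At)Ax_i\theta\T
 -A\,\cT[At](\psi_iA\Pz-d_iAx_i\theta\T).
\end{equation}
If $\|t\|\prec n^{1/2}$, the first term has Frobenius norm $O_\prec(n^{-1/2})$, and the others
have nuclear norm $O_\prec(n^{-1/2})$. Apply Lemma~\ref{lem:gauss}(a), in $z_i$ alone, to
$\Pz Ax_i$. Its norm and Lipschitz constant are $O(n^{-1/2})$, and the $\xi$-coordinates
contribute $O_\prec(n^{-1/2})$ to $H_{ii}$. We obtain
$H_{ii}=\hat c(1-d_iH_{ii})+O_\prec(n^{-1/2})$, which is the first claim.

Now let $N=nI$ or $N=\sum_{j\ne i}k_jx_jx_j\T$, and apply the same argument to
$\Pz A_aNA_bx_i$. Differentiating $N$ produces terms
$A_aX\T\diag(o)X(\psi_iA\Pz-d_iAx_i\theta\T)$, one for each fit. Here $\|o\|\prec1$, because
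$\sum_jH_{b,ij}^2\lesssim1$. These terms again have nuclear norm $O_\prec(n^{-1/2})$. Hence
\[
 \Lambda_{ai}\,x_i\T A_aNA_bx_i=(1-d_{bi}H_{b,ii})\tr(A_aNA_b)+O_\prec(n^{-1/2}).
\]
Since $1-d_{bi}H_{b,ii}=(1-d_{bi}R_{bi})/\Lambda_{bi}$, the choice $N=nI$ gives the second
claim. For the third, use the weights $k_j\Lambda_{aj}\Lambda_{bj}$, expanded as a polynomial
in $\hat c_a,\hat c_b$, and evaluate the trace by the second claim.

For the last claim use the field $\Phi=\diag(k)XA\Pz$ on the whole of $Z$. It has norm
$O(B)$ and Lipschitz constant $O(Bn^{-1/2})$. By \eqref{eq:diff} its Jacobian is a map of rank
$O(n)$ and norm $O(Bn^{-1/2})$, plus a map of norm $O(B/n)$ on a space of dimension $O(n^2)$.
Thus $\delta(\Phi)\prec B$. Also $\langle Z,\Phi\rangle=\sum_ik_iH_{ii}+O(B)$, because each
$\xi$-column of $XA$ has norm $O(n^{-1/2})$.

The divergence of $\Phi$ is $\hat c\sum_ik_i(1-d_iH_{ii})+O(B)$. Indeed
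\begin{equation}\label{eq:self}
 \partial u_{bi}/\partial z_i=(1-d_{bi}H_{b,ii})\theta_b+\psi_{bi}\Pz A_bx_i .
\end{equation}
So the derivatives of $k$, and the second and third terms of \eqref{eq:row}, are controlled by
$\sum_i|\theta_b\T A_ax_i|\lesssim1$ and $\sum_i\|A_ax_i\|^2\lesssim1$. By symmetry of $\cT$,
the last term of \eqref{eq:row} contributes
\[
 -\tr\{\Pz A\,\cT[AX\T(k\circ\psi)]A\}+\tr\{\cT[A\theta]\,AX\T\diag(k\circ d)XA\},
\]
and both traces are $O(B)$ by \eqref{eq:bounds}.
\end{proof}

\subsection{Linearization of group totals}

Fix a smooth decreasing $\iota$, equal to $1$ below $-1$ and to $0$ above $1$. Put
$\iota_\nu(x)=\iota(x/\nu)$ for $0<\nu\le1$, and $\iota_0(x)=1\{x\le0\}$. A \emph{test
function} is $\phi=f$ or $\phi=f\,\iota_\nu(u-q)$, with $f\in\cP$ and $q$ in a bounded
interval. With $\E_\vartheta$ denoting expectation in \eqref{eq:model}, define
\[
 \Gn(\phi)=n^{-1/2}\sum_i(\phi_i-\E_{\hat\vartheta}\phi).
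\]

For non-random $\vartheta$ with $\Gamma_{11}>0$, regard $\phi$ as a function of
$(\xi,y,\eps)$ and put $\bar\phi=\E_\vartheta(\phi\mid\xi,y)$. We solve Stein's equation
\begin{equation}\label{eq:stein}
 \sum_a\eps_ah_a-\sum_{a,b}\Gamma_{ab}\partial_bh_a=\phi-\bar\phi
\end{equation}
one coordinate at a time. Let $\varpi=\Gamma_{12}/\Gamma_{11}$ and
$\eps'=\eps_2-\varpi\eps_1$, with variance $\Gamma'\ge0$. In the coordinates
$(\eps_1,\eps')$, let $\phi^\circ(\eps')$ be the mean of $\phi$ over $\eps_1$. Then
\begin{align*}
 h_2&=\int_0^1\E\,(\phi^\circ)'\bigl[x\eps'+\{(1-x^2)\Gamma'\}^{1/2}Z_0\bigr]\,dx,\\
 h_1&=\Gamma_{11}^{-1}\int_{\eps_1}^\infty\{\phi(x,\eps')-\phi^\circ(\eps')\}
 \exp\{(\eps_1^2-x^2)/(2\Gamma_{11})\}\,dx-\varpi h_2
\end{align*}
satisfy \eqref{eq:stein}, the expectation being over $Z_0$.

Collect $(\lambda/n,s,q,\nu,\alpha_a,c_a,\Gamma_{11},\varpi,\Gamma')$ in a parameter $t$. It
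ranges over a compact box on which $c_a\ge0$ and $\Gamma_{11}$ is bounded away from zero.
Call a function \emph{regular} if it is locally Lipschitz in $(u,v,t)$, and both it and its
Lipschitz constant have polynomial growth in $(\xi,u,v)$. The step in $\phi$ is integrated
in both formulas, and for $\eps_1<0$ the last integral equals minus the integral over
$(-\infty,\eps_1)$. It follows that $\bar\phi$, $h_a$ and $\partial_bh_a$ are regular, except
that $\partial_1h_1$ has the additional term $-\phi/\Gamma_{11}$. Let $\Phi_t$ be the field
with rows $\sum_ah_{ai}\theta_a\T$, where $h_a$ is evaluated at $(\xi_i,y_i,u_i,v_i)$.

\begin{lemma}\label{lem:lin}
For fixed $f$, $\Gn(\phi)$ is uniformly $O_p(1)$ and asymptotically equicontinuous in
$(\lambda/n,s,q,\nu)$. If these parameters and $\hat\vartheta$ converge in probability to
constants $t$, then
\begin{equation}\label{eq:rep}
 \Gn(\phi)=n^{-1/2}\delta(\Phi_t)+n^{-1/2}\sum_i(\bar\phi_i-\E\bar\phi)+o_p(1).
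\end{equation}
\end{lemma}

\begin{proof}
First restrict $t$ to a dyadic grid of mesh about $n^{-3}$. By \eqref{eq:diff} and
\eqref{eq:self},
\[
 \delta(\Phi_t)=\sum_i\Bigl\{\sum_ah_{ai}(z_i\T\theta_a-\hat c_a\psi_{ai})
 -\sum_{a,b}\hat\Gamma_{ab}(1-d_{bi}H_{b,ii})\frac{\partial h_{ai}}{\partial u_b}\Bigr\}
 +O_\prec(1).
\]
The omitted terms each contain a factor $\theta_a\T A_bx_i$. When $\vartheta$ is the grid
point nearest $\hat\vartheta$, \eqref{eq:stein} turns this into
\begin{equation}\label{eq:key}
 \sum_i(\phi_i-\bar\phi_i)=\delta(\Phi_t)
 -\sum_{a,b}\Gamma_{ab}\sum_id_{bi}(\partial_bh_a)_iR_{bi}+O_\prec(1).
\end{equation}

The field $\Phi_t$ is $O_\prec(1)$-Lipschitz, with $\|\Phi_t\|_*\prec n^{1/2}$. By
Lemmas~\ref{lem:gauss}(a) and~\ref{lem:lev}, \eqref{eq:key} is $O_\prec(n^{1/2})$. Apply this
crude bound to polynomials and to indicators, noting that $u$ has a bounded density given
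$(\xi,y)$. With probability tending to one, uniformly over the grid, any given empirical
moment of $(\xi_i,u_i,v_i)$ is bounded and
\begin{equation}\label{eq:window}
 \#\{i:|u_i-q|\le x\}\lesssim nx\qquad(x\ge n^{-1/4}).
\end{equation}
We work on this event.

In the term of \eqref{eq:key} containing $R_{bi}$, the only irregular factor is $\iota_\nu$.
Replace its width by $\max(\nu,n^{-1/4})$. By \eqref{eq:window} and \eqref{eq:lev} this costs
$O_\prec(n^{1/4})$. What remains is $O_\prec(n^{1/4})$ by the last claim of
Lemma~\ref{lem:lev}. So that term is uniformly $o_p(n^{1/2})$.

Take grid points $t,t'$ at distance $\rho\le1$, and put $x=\rho^{1/12}$. The function
$\iota_\nu(x')$ is $O(1/x)$-Lipschitz in $(x',\nu)$ on $|x'|\ge x$. Let $k$ be any of $h_a$
and $\partial h_a/\partial u_b$. The Cauchy--Schwarz inequality, the moment bounds,
\eqref{eq:lip} and \eqref{eq:window} give
\[
 \sum_i\{k_i(t)-k_i(t')\}^2\lesssim n(\rho^2/x^2+x)^{1/2}\lesssim n\rho^{1/24}.
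\]
The Jacobian of $\Phi_t$ is built from $\diag(k)\nabla u_b$ and $h_a\otimes\nabla\theta_a$.
We have $\|\diag(k-k')\nabla u_b\|_F\lesssim\|k-k'\|$. The rows of $\nabla u_b-\nabla u_b'$
have bounded norms, whose squares sum to $O(n\rho^2)$, so
$\|\diag(k)(\nabla u_b-\nabla u_b')\|_F^2\lesssim n\rho$. Together with \eqref{eq:lip} this
yields $\|\Phi_t-\Phi_{t'}\|_*\lesssim n^{1/2}\rho^{1/48}$.

By Lemma~\ref{lem:gauss}(a), the increments of $n^{-1/2}\delta(\Phi_t)$ have exponential
tails on the scale $\rho^{1/48}$. Dyadic chaining shows that its supremum and its H\"older
constant of order $1/50$ over the grid are $O_p(1)$. The same holds for
$n^{-1/2}\sum_i(\bar\phi_i-\E\bar\phi)$ by Kolmogorov's criterion, since $\bar\phi$ is regular
and $\xi$ has all moments. This proves the lemma on the grid.

Rounding to the grid moves each $u_{ai}$ by $O(n^{-5/2})$. It therefore changes $\phi_i$ by
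$O_\prec(n^{-3/2})$ unless $|u_i-q|\le1/n$. The H\"older bound for indicators shows that there
are uniformly $O_p(n^{1/2-1/50})$ such patients, and each contributes $O_\prec(1)$.
\end{proof}

\subsection{The normal limit}

\begin{lemma}\label{lem:clt}
In \eqref{eq:rep}, suppose also that $\hat\tau\to\tau$ in probability. Then $\Gn(\phi)$ is
asymptotically normal, jointly for finitely many test functions, with mean zero and variance
\begin{equation}\label{eq:var}
 \var(\phi)+\sum_{a,b}\tau_{ab}\,\E(\psi_b\partial_a\phi)\,\E(\psi_a\partial_b\phi).
\end{equation}
The first term of \eqref{eq:rep} has its normal limit conditionally on $\mathcal E$.
\end{lemma}

\begin{proof}
Expression \eqref{eq:var} is continuous as $\nu\downarrow0$, by integration by parts in
$\eps_1$. By equicontinuity and linearity we may therefore take $\phi\in\cP$. We compute the
limit of $Q(\Phi)/n$.

Let $\Phi_i$ be row $i$ of $\Phi$. Put $\Phi_i^a=\sum_b(\partial_ah_b)_i\theta_b$,
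$\tilde x_{ai}=\Lambda_{ai}\Pz A_ax_i$ and $\dot\psi_a=\partial_a\psi_a=-d_a/\Lambda_a$, using
the sample $\Lambda_{ai}$ in $\partial_a$. Up to $O_\prec(n^{-1/2})$ in Frobenius norm,
$\partial\Phi_i/\partial z_i=\sum_a\Phi_i^a\theta_a\T$. So $\|\Phi\|^2$ and the diagonal
blocks contribute to $Q/n$ the limit
\[
 \E[h\T\Gamma h+\tr\{(\Gamma\nabla_\eps h)^2\}]=\E(\phi-\bar\phi)^2 .
\]
The equality follows from \eqref{eq:stein} and two integrations by parts. For $j\ne i$,
\eqref{eq:diff} gives
\[
 \frac{\partial\Phi_i}{\partial z_j}=\sum_a\bigl\{h_{ai}\psi_{aj}\Pz A_a\Pz
 +h_{ai}\dot\psi_{aj}\tilde x_{aj}\theta_a\T+\psi_{aj}\Phi_i^a\tilde x_{ai}\T
 +\dot\psi_{aj}\tilde H_{a,ij}\Phi_i^a\theta_a\T\bigr\}.
\]
Number these terms $1$ to $4$. Multiply by the same expression with $i,j$ exchanged, take the
trace, and sum over $i\ne j$. Every pairing other than $(1,1)$, $(2,3)$, $(3,2)$ and $(4,4)$
is $O_\prec(n^{1/2})$. This follows from the Cauchy--Schwarz inequality and the bounds
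\[
 \|A_a\|\lesssim n^{-1},\quad \|\tilde H_a\|_F^2\lesssim n,\quad
 \sum_i(\theta\T\tilde x_{ai})^2\lesssim n^{-1},\quad
 \sum_i(\theta\T A_b\tilde x_{ai})^2\lesssim n^{-3},
\]
valid for $\theta\in\{\theta_1,\theta_2\}$. By \eqref{eq:lev}, the four remaining pairings
contribute to $Q/n$ the limit $\sum_{a,b}\tau_{ab}\,\omega_{ab}\,\omega_{ba}$, where
\[
 \omega_{ab}=\E\Bigl(h_a\psi_b+\dot\psi_b\sum_{l}\Gamma_{bl}\partial_ah_l\Bigr).
\]
Differentiating \eqref{eq:stein} in $\eps_a$, multiplying by $\psi_b$ and integrating by parts
shows that $\omega_{ab}=\E(\psi_b\partial_a\phi)$.

Given $\mathcal E$, let $\mathcal A$ be the set of $Z$ in $\cG(L)$ for which the required
empirical moments are bounded. Conditions (i) and (ii) persist, with a larger constant, within
distance $\log^2n$ of $\mathcal A$. By \eqref{eq:lip}, so do (iii) and the moment bounds.
Multiply $\Phi$ by $\{1-\mathrm{dist}(Z,\mathcal A)/\log^2n\}_+$. The product agrees with
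$\Phi$ on $\mathcal A$ and satisfies Lemma~\ref{lem:gauss}(b). The second term of
\eqref{eq:rep} depends only on $\mathcal E$ and adds $\var(\bar\phi)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:law}]
By (C3) and Lemma~\ref{lem:stable}, pass to a subsequence on which $\hat\lambda/n$,
$\hat\vartheta$ and $\hat\tau$ converge to constants. The limit of $u$ has a positive
continuous density, so by Lemma~\ref{lem:lin} the cut points and $V/n$ converge. For
functions of $(y,u)$, $\E_{\hat\vartheta}$ is $\E_*$ with $c$ changed by $O(1/n)$. Apply
Lemma~\ref{lem:clt} to $\varphi$, and note that
$\partial\varphi/\partial c=\psi_1\partial_1\varphi$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Evaluate $P_g$ at the true law under $\E_*$, and apply Lemma~\ref{lem:clt} to
$1\{u\in\cI_g\}(y-P_g)$. The standardized discrepancies converge to $N_G+\tau^{1/2}Z_0b$.
Here $N_G$ is standard normal in $\mathbb R^G$, and $b$ is the limit of the standardized
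derivative of $(P_g)$ in $c$. Replacing $c$ by $c+xn^{-1/2}$ subtracts $xb+o_p(1)$, uniformly
for bounded $x$. The minimum over $x$ of the limiting squared norm is at most $\|N_G\|^2$.
\end{proof}

\subsection{The auxiliary fit}

From now on we are in case I, and $s_*\in(0,\bar s)$ solves $\Psi(s_*)=\kappa$. We first
record some identities for a matched model with $s=s_*$. There $\partial_2m=d_2/\Lambda_2=w$
and $\partial_2v=1-sw$. Given $(\xi,\eps_\perp)$, the density of $\Delta$ multiplied by $w$ is
proportional to
\begin{equation}\label{eq:dens}
 \exp\{-(\Delta-\eta)^2/(2s)\}/\cosh(\Delta/2).
\end{equation}
Put $\omega=\Delta-\eta+se$. Integration by parts and \eqref{eq:u} give, for $k=k(\xi,u,v)$,
\begin{equation}\label{eq:ibp}
 \E(wk\omega)=\E\{w(s\,\partial_2k+c_1\partial_1k)\}.
\end{equation}
Let $\langle k,k'\rangle$ be the inner product $\E(wkk')$ after projecting out $\xi$, and
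$[k,k']$ the same after projecting out $(\xi,v)$. Modulo linear functions of $\xi$,
$\omega=v+2se$ and $\Delta=(v+\omega)/2$. By \eqref{eq:ibp} and $s\E w=\kappa$, $\omega$ is
orthogonal to $\xi$, and
\[
 N:=\langle v,\omega\rangle=s\E\{w(1-sw)\}>0,\qquad \langle\omega,\omega\rangle=2\kappa-N .
\]
With $P=\langle v,v\rangle>0$ it follows that
\begin{equation}\label{eq:den}
 \frac{\kappa}{2s^2}-[e,e]=\frac{N(P+N)}{4s^2P}>0 .
\end{equation}

\begin{lemma}\label{lem:root}
With probability tending to one $\hat s$ exists. At $\hat s$, $\hat\alpha_2-\alpha_0\to0$ and
both $\hat s$ and $\hat\Gamma_{22}$ converge to $s_*$ in probability, and
$\hat c_2-\hat s\prec1/n$.
\end{lemma}

\begin{proof}
Drop the index $2$. Since $\sum_id_iH_{ii}=p$, Lemma~\ref{lem:lev} with $k=d/(1+cd)$, for $c$
on a fine grid, gives
\begin{equation}\label{eq:c}
 \sum_i\hat cd_i/(1+\hat cd_i)=p+O_\prec(1).
\end{equation}
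As $w_i=d_i/(1+sd_i)$, a root in step (b) solves the same equation without error. The sum has
derivative $\gtrsim n$ in $\hat c$ on bounded sets, so $\hat c-\hat s\prec1/n$.

By Lemma~\ref{lem:lin}, the score equations and \eqref{eq:c}, $(\hat\alpha,\hat\Gamma,\hat c)$
solves
\begin{equation}\label{eq:sys}
 \E(\psi\xi)=0,\qquad \E(\psi v)=0,\qquad \E\{cd/(1+cd)\}=\kappa
\end{equation}
up to $o_p(1)$, uniformly in $s$. It lies in a compact set on which $\Gamma,c>0$, so
\eqref{eq:sys} has a solution there for each $s$.

The solution is unique. Write $\eps=\Gamma^{1/2}Z_0$. Integration by parts gives
$-\E(\psi Z_0)=\Gamma^{1/2}\kappa/c$, and then $\E(\psi v)=0$ gives
$c^2\E\psi^2=\kappa\Gamma$. For two solutions built on the same $(\xi,y,Z_0)$ we obtain
\[
 \E\{(\psi-\psi')(v-v')\}=(c+c')\{(\E\psi^2\,\E\psi'^2)^{1/2}-\E(\psi\psi')\}\ge0 .
\]
Since $\psi$ decreases strictly in $v$, this forces $v=v'$. Then $c$, $\Gamma$ and $\alpha$
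agree in turn. By compactness the solution is continuous in $s$, and the sample values
converge to it uniformly. At $s_*$ it is $(\alpha_0,s_*,s_*)$, by
Proposition~\ref{prop:match}.

For general $s$ put $s'=c^2/\Gamma$, $\Delta'=\eta+s'^{1/2}Z_0+s'(y-\frac12)$ and
$m'=\sigma(\Delta')$. Then $\Delta'=\eta+(c/\Gamma)(v+ce-\xi\T\alpha)$, and so
$m'=\E(y\mid\xi,v)$. Also $\Delta-\Delta'$ equals $(s-s')e$ plus a linear function of
$(\xi,v)$. Write $m-m'=\bar w(\Delta-\Delta')$ with $0<\bar w\le\frac14$. By \eqref{eq:sys},
$\Delta-\Delta'$ is orthogonal to $(\xi,v)$ with weight $\bar w$. Hence
$\Delta-\Delta'=(s-s')\tilde e$, where $\tilde e$ is the $\bar w$-weighted residual of $e$ on
$(\xi,v)$.

Put $T(s)=\E(\bar w\tilde e^2)$. It is positive, because $e$ is a bounded non-constant
function of $v$, and $v$ has full support given $\xi$. From $\psi^2-w=-2\psi e$ and
$\kappa=s'\E\psi^2$ we get
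\begin{gather}
 \E\psi^2-\E w=2(s-s')T(s),\qquad \kappa=\Psi(s')+s'\E(m-m')^2,\label{eq:disc}\\
 s\E w-\kappa=(s-s')\{\E w-2s'T(s)\}.\label{eq:sign}
\end{gather}
As $s\to s_*$, the second part of \eqref{eq:disc} and $\Psi'(s_*)>0$ give
$s'-s_*=O\{(s-s')^2\}$. So $s-s'$ has the sign of $s-s_*$ near $s_*$. The braces in
\eqref{eq:sign} have a positive limit by \eqref{eq:den}. Thus $s\E w-\kappa$ changes sign at
$s_*$, and with probability tending to one step (b) has a root in any given neighbourhood of
$s_*$.

If $\E\psi^2=\E w$, then $s=s'$ and $m=m'$, so $\Psi(s)=\kappa$ and $s=s_*$. The selection
criterion in step (b), divided by $n$, therefore converges uniformly to a continuous function
that vanishes only at $s_*$. Hence $\hat s\to s_*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
By \eqref{eq:bounds}, $\|UF^{-1}K\hat\beta\|=O_p(\hat\lambda n^{-1/2})=o_p(n^{1/2})$. By
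\eqref{eq:lip}, the ridge fit has the same limit as the auxiliary fit at $s=0$. So
$n^{-1/2}r_g$ converges to a positive multiple of $\E(\psi1\{v\in\cI_g\})$ in that model.
There \eqref{eq:disc} gives $\E(\psi e)=s'T(0)>0$, so $\E(\psi\mid v)$ is not zero. Its
averages over $G$ quantile groups converge to it in $L^2$ as $G\to\infty$, and so do not all
vanish for large $G$. The reference covariance is at most $I_G$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

Evaluate everything at $(\hat\lambda,\hat s)$. Pass to a subsequence on which
$\hat\lambda/n$, $\hat\vartheta$, $\hat\tau$ and the cut points converge to constants. Let
$\mathcal S$ be the span of the coordinates of $\xi$ and of $u$ and $v$. The score equation
gives
\begin{equation}\label{eq:orth}
 \sum_i\psi_ik_i=0\qquad(k\in\mathcal S).
\end{equation}
In particular $\E(\psi u)=0$ in the limit. By Lemma~\ref{lem:root} and
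Proposition~\ref{prop:match}, the limiting model is matched.

\emph{Step 1: the centring.} Let $k=k(\xi,u,v)$ be a combination of test functions. In every
matched model $\E_\vartheta(\psi k)=0$. Differentiate in $\vartheta$ with $s=c_2$ held fixed.
Use $\partial\E\phi/\partial\Gamma_{12}=\E\partial_1\partial_2\phi$ and
$\partial\E\phi/\partial\Gamma_{aa}=\frac12\E\partial_a^2\phi$, together with
$\partial_2\psi=-w$ and $\partial_2^2\psi=2ew$. At a matched point,
$\E(\psi\mid\xi,u,v)=0$ and $\E(\psi\psi_1\mid\xi,u,v)=w$, so the differential is
\begin{equation}\label{eq:grad}
 -\E(wk\xi)\T d\alpha_2-\E(w\partial_1k)\,d(\Gamma_{12}-c_1)+\E(wek-w\partial_2k)\,d\Gamma_{22}.
\end{equation}
Let $\mathcal L(k)$ be the vector of these coefficients in the limiting model. Put
\[
 \hat\upsilon=(\hat\alpha_2-\alpha_0,\ \hat\Gamma_{12}-\hat c_1,\ \hat\Gamma_{22}-\hat s).
\]
There is a matched model with $s=\hat s$ within $O(\|\hat\upsilon\|)+O_\prec(1/n)$ of
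$\hat\vartheta$: keep $\hat\alpha_1$, $\hat c_1$ and
$\hat\Gamma_{11}-\hat\Gamma_{12}^2/\hat\Gamma_{22}$. Because $\Gamma_{11}>0$, the gradient of
$\E_\vartheta(\psi k)$ is continuous in all parameters, including the cut points. Hence
\[
 \E_{\hat\vartheta}(\psi k)=\mathcal L(k)\T\hat\upsilon+o_p(\|\hat\upsilon\|)+o_p(n^{-1/2}).
\]

By \eqref{eq:ibp}, $\mathcal L(k)=0$ is equivalent to
\[
 \E(wk\xi)=0,\qquad \E(w\partial_1k)=0,\qquad \E(wk\Delta)=0 .
\]
Since $\E(w\partial_1u)>0$ and $\langle v,\Delta\rangle=(P+N)/2>0$, $\mathcal L$ is a
bijection on $\mathcal S$. For $k\in\mathcal S$, \eqref{eq:orth} says that
$n^{1/2}\E_{\hat\vartheta}(\psi k)=-\Gn(\psi k)=O_p(1)$. Therefore
$\hat\upsilon=O_p(n^{-1/2})$, which proves \eqref{eq:unb}.

Let $f(u)$ be a linear combination of the group indicators. Subtract from $f$ the fixed
element of $\mathcal S$ for which the difference $k$ has $\mathcal L(k)=0$ in the limit. Then
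\begin{equation}\label{eq:final}
 n^{-1/2}\sum_i\psi_if_i=n^{-1/2}\sum_i\psi_ik_i=\Gn(\psi k)+o_p(1).
\end{equation}

\emph{Step 2: the limiting variance.} For any $f$ put
$f^\circ=f-u\,\E(w\partial_1f)/\E(w\partial_1u)$. For $f=f(u)$, \eqref{eq:ibp} gives
$\langle f^\circ,\omega\rangle=0$. With $B=\langle f^\circ,v\rangle$ and $l=B/(P+N)$, the
function $k$ is the weighted residual of $f^\circ-lv$ on $\xi$.

In \eqref{eq:var}, $\E\{\psi_b\partial_1(\psi k)\}=\E(w\partial_1k)=0$ for both $b$. Only the
term $a=b=2$ survives, and
$\E\{\psi\,\partial_2(\psi k)\}=\E(w\partial_2k)=-lN/s$. From
$\tr A_a=\sum_id_{2i}x_i\T A_aA_2x_i$ and \eqref{eq:lev} we get $\tau_{22}=s^2/N$. So
\eqref{eq:final} is asymptotically normal with variance
\begin{equation}\label{eq:lim}
 \langle f^\circ,f^\circ\rangle-2lB+l^2P+l^2N=\langle f^\circ,f^\circ\rangle-\frac{B^2}{P+N}.
\end{equation}
This is at least $\langle f^\circ,f^\circ\rangle N/(P+N)$. Since $u$ has full support given
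$\xi$, it is positive unless the step function $f$ is constant.

\emph{Step 3: the limit of $\Pi$.} We claim that
\begin{equation}\label{eq:Pi}
 n^{-1}f\T\Pi f'\longrightarrow[f^\circ,f'^\circ]
\end{equation}
in probability, when each of $f,f'$ is $e$ or a combination of group indicators. As
$\|\Pi\|\lesssim1$, we may smooth the indicators and let $\nu\downarrow0$ afterwards. As
$\Pi u=0$, we may then assume $f=f^\circ$ and $f'=f'^\circ$.

Put $\zeta=A_2X\T D_2f$ and $\varrho=\Pi f=D_2(f-X\zeta)$. Differentiating $X\T\varrho=0$
gives
\[
 d\zeta=A_2\Bigl\{dX\T\varrho-X\T D_2\,dX\zeta+\sum_bX\T\diag(o_b)\,du_b\Bigr\},
\]
where $o_1=d_2\,\partial f/\partial u$ and
$o_2=d_2\,\partial f/\partial v+d_2'\circ(f-X\zeta)$. Here $\|o_b\|\lesssim n^{1/2}$. So
$\|\zeta\|\lesssim1$, and $\|\nabla\zeta\|_F$ and the Lipschitz constant of $\zeta$ are
$O_\prec(1)$. For $h\in\cP$, apply Lemma~\ref{lem:gauss}(a) to the field $h\zeta\T\Pz$. With
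\eqref{eq:diff}, \eqref{eq:self} and \eqref{eq:lev}, it gives, uniformly in $(\lambda,s)$,
\begin{equation}\label{eq:cav}
 \sum_ih_i\Bigl(x_i\T\Pz\zeta-\hat c_2\varrho_i-\sum_b\chi_b\psi_{bi}\Bigr)
 =\sum_b\zeta\T\theta_b\sum_i(\partial_bh)_i+O_\prec(n^{1/2}),
\end{equation}
where $\chi_b=\sum_jo_{bj}x_j\T A_b\Pz A_2x_j=O(1)$. The other terms of the divergence contain
$XA_at$ for a bounded vector $t$. The largest is
$(XA_2\theta_b)\T\diag(o_b)H_b(d_b\circ h)$, which is $O_\prec(n^{1/2})$.

By \eqref{eq:lev}, $\chi_1\to\tau_{12}\E(w\partial_1f)=0$. Take $h=wk$, where
$k=k(\xi,u,v)\in\cP$ has $\E(w\partial_1k)=0$. In the limiting model $\E(h\psi)=0$ and
$\E\partial_1h=0$, while \eqref{eq:ibp} gives $\E\partial_2h=\E\{wk(v-\eta)\}/s$. Also
$w_i(x_i\T\zeta-\hat s\varrho_i)=w_if_i-\varrho_i$. So \eqref{eq:cav} becomes
\[
 n^{-1}k\T\varrho=\E\{wk(f-\xi\T t_1-t_2v)\}+o_p(1),
\]
with bounded sample coefficients $t_1,t_2$ that do not depend on $k$. The left side is zero
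when $k$ is $v$ or a coordinate of $\xi$. Hence $t_1,t_2$ converge to the weighted regression
coefficients of $f$ on $(\xi,v)$. Taking $k=f'$ proves \eqref{eq:Pi}.

\emph{Step 4: conclusion.} We have $e^\circ=e$, $[f^\circ,e]=-BN/(2sP)$ and
$[f^\circ,f^\circ]=\langle f^\circ,f^\circ\rangle-B^2/P$. By \eqref{eq:den} and \eqref{eq:Pi},
the denominator in \eqref{eq:hat} is positive with probability tending to one, and
\[
 \frac1n\Bigl\{f\T\Pi f+\frac{(f\T\Pi e)^2}{p/(2\hat s^2)-e\T\Pi e}\Bigr\}
 \longrightarrow\langle f^\circ,f^\circ\rangle-\frac{B^2}P+\frac{B^2N}{P(P+N)} .
\]
This equals \eqref{eq:lim}. Since $V/n$ has a positive definite limit, the Cram\'er--Wold
device gives $r-\hat\mu\adist\cN(0,\hat\Omega)$. The limit of $\hat\Omega$ has rank $G-1$ by
Step~2, and $\hat\Omega V^{1/2}1_G=0$ exactly. So $\hat\Omega^+$ converges, and the quadratic
form has the limit $\chi^2_{G-1}$. This limit is the same along every subsequence.
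\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:power}}

Under the null hypothesis the log-likelihood ratio is
$n^{-1/2}\sum_i\gamma(\xi_i)\{y_i-\sigma(\eta_i)\}$, minus half its variance, plus $o_p(1)$.
It depends only on $\mathcal E$. By \eqref{eq:final}, \eqref{eq:rep} and
Lemma~\ref{lem:clt}, it is asymptotically jointly normal with the group totals. The limiting
covariance is $\E[\psi k_g\gamma\{y-\sigma(\eta)\}]=\E(wk_g\gamma)$. Contiguity and Le Cam's
third lemma give the first claim.

For the second, consider the step functions $f$ with $\E(w\partial_1f)=0$ and
$\langle f,v\rangle=0$. They form a space of dimension at least $G-2$, on which $k$ is the
residual of $f$ on $\xi$. Suppose the shift of such an $f$ vanishes for every $\gamma$. Then
the $w$-weighted mean of $f$ given $\xi$ is affine in the Gaussian coordinate of $\xi$. Being
bounded, it is a constant $f_0$.

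By \eqref{eq:u} and \eqref{eq:dens}, the weighted conditional law of $u+c_1\sigma(u)$ is
uniformly strongly log-concave, with mean $\xi\T\alpha_1+O(1)$. By assumption $\xi\T\alpha_1$
is unbounded above. As it tends to infinity, the probability to the left of any given group
becomes negligible relative to that of the group. Considering the rightmost group on which
$f\ne f_0$ gives a contradiction. So $f$ is constant, and the shifts span at least $G-3$
dimensions. \hfill$\square$

\end{document}
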